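# Optimal Error Bounds via Discriminability: The Case of Subject Specific Noise

Claude

*Autonomous unpublished manuscript*

## Contents

- I Introduction
- II Related Work
- III Results
  - III.A Theory
    - III.A.1 Centered pipelines as a framework for subject specific noise
    - III.A.2 Discriminability bounds the error of any task under any centered noise
    - III.A.3 Locating a subject within the population
  - III.B Optimality
    - III.B.1 The best bound for a given task
    - III.B.2 The effect of dimension
    - III.B.3 The exact bound for scalar measurements
    - III.B.4 Mean zero noise is not enough
- IV Discussion
- V Appendix
- A Bibliography

## I Introduction

A reference data set is usually measured and processed before anyone knows which questions it will be asked. Wang et al. (1) proposed to guide these decisions by discriminability, the probability $D$ that a measurement lies closer to a retest of the same subject than to a measurement of another subject. Their main theorem bounds the Bayes error of a later classification task by a decreasing function of $D$. The proof needs additive noise with one distribution shared by all subjects, and the authors leave subject specific noise as an open problem. That case is common in practice. Head motion, for example, differs between people and is associated with the diagnoses one hopes to predict.

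A satisfactory bound should let each subject have a different noise distribution. It should not involve moments or covariances of the noise, since these change from one pipeline to the next. It should tend to the error of noiseless data as $D$ tends to one. Finally, it should be close to the best bound that $D$ can provide.

We prove such a bound. Our one assumption on the noise is that each subject's true value is a median, or an approximate median, of that subject's measurements in every direction. This covers all symmetric noise, however it depends on the subject and the label, as well as the entire additive model of (1). The bound is the value of a matching problem between the two classes. When the true values have an atomless doubling distribution, its excess over the noiseless error is optimal up to a constant factor, for every labeling and every $D$.

For a task made of $k$ well separated clusters in $\mathbb R^d$, we find that the worst possible error has order $\min\{1,\sqrt{kd(1-D)}\}$, with upper and lower bounds that agree up to an absolute constant. For a cutoff rule on a scalar measurement, the worst possible increase in error is exactly $\sqrt{1-D}$ when $D\ge 3/4$. We also show that if medians are replaced by means, no useful bound exists.

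## II Related Work

We first describe the closest results on discriminability, and then the sources of the ideas used in our proofs.

- Wang et al. (1) bound a signal-to-noise ratio in terms of $D$ and then apply the Devijver–Kittler inequality. The function produced by their proof contains two moment constants of the noise and the shape of its covariance. It separates the classes through their means, so it is trivial when the means agree, and in general it does not tend to the noiseless Bayes error. Bridgeford et al. (2) published a result of the same type for a mixture model with additive noise.

- Z. Wang et al. (3) show that $D$ is an increasing function of the intraclass correlation in the univariate Gaussian random effects model, and relate it to other repeatability measures. In that model too, all subjects share one noise distribution.

- Our centering condition is a lower bound on Tukey's halfspace depth (4). We use known depth bounds (5, 6) only to show which models satisfy it.

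- Transport between two classes characterizes the optimal adversarial risk in the work of Bhagoji, Cullina and Mittal (7) and of Pydi and Jog (8). We borrow this viewpoint. There the size of the perturbation is constrained by assumption, whereas here a constraint must be deduced from $D$. Measuring a ball by its probability instead of its radius is familiar from nearest neighbor theory (9).

- Alon and Yuster (10), and later Li and Madiman (11), compare probabilities of events involving two independent copies of a random element by means of packing arguments. Lemma 2 is a tool of this kind, and its proof uses the random ordering argument for the Caro–Wei bound (12). Our count of noise directions is a standard instance of the polynomial method for spherical codes (13).

## III Results

### III.A Theory

#### III.A.1 Centered pipelines as a framework for subject specific noise

A *task* is a distribution of a pair $(v,y)$, where $v\in\mathbb R^d$ is the true physical property and $y\in\{0,1\}$ is the label. Let $\mu$ be the law of $v$, and let $L^*$ be the Bayes error of predicting $y$ from $v$.

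A *subject* is a random element $S$ of a standard Borel space. It determines $(v,y)$ and may carry other traits as well. A *pipeline* $\psi$ specifies such an $S$ and a probability kernel $Q_S$ on $\mathbb R^d$. Given $S$, repeated measurements are independent with law $Q_S$. Let $x_1,x_1'$ be two measurements of one subject, and let $x_2$ be a measurement of an independent subject. With the Euclidean norm, the discriminability and the loss are

$$D(\psi)=\mathbb P\big(\|x_1-x_1'\|<\|x_1-x_2\|\big),\qquad \ell(\psi)=\inf_C\mathbb P\big(C(x)\ne y\big),$$

where $C$ ranges over measurable classifiers of a single measurement $x$.

Fix $0<\alpha\le 1/2$. We call $\psi$ **$\alpha$-centered** if, almost surely,

$$Q_S(H)\ge\alpha\quad\text{for every closed halfspace } H \text{ containing } v.$$

No moments are required. The scale and shape of the noise $x-v$ may depend on $v$, on $y$ and on hidden traits. There are three main examples.

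- If $x-v$ is symmetric given $S$, then $\psi$ is $1/2$-centered. In one dimension, $1/2$-centered means exactly that $v$ is a median of $Q_S$.

- If $Q_S$ is log-concave with mean $v$, then $\psi$ is $1/e$-centered. Indeed, a log-concave law gives mass at least $1/e$ to every closed halfspace containing its mean (6).

- Suppose $x=v+\epsilon$, where $\epsilon$ is independent of the subject and has any distribution. By Rado's theorem (5), there is a point $c$ such that $\mathbb P(\epsilon\in H)\ge 1/(d+1)$ for every closed halfspace $H$ containing $c$. Subtracting $c$ from all measurements changes neither $D(\psi)$ nor $\ell(\psi)$. The model of (1) is therefore covered with $\alpha=1/(d+1)$.

#### III.A.2 Discriminability bounds the error of any task under any centered noise

Write $\mu_j(A)=\mathbb P(v\in A,\,y=j)$, so that $\mu=\mu_0+\mu_1$. A *matching* is a nonnegative measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ whose first and second marginals satisfy $\pi_0\le\mu_0$ and $\pi_1\le\mu_1$. Its total mass is denoted by $|\pi|$. A matching describes which subjects of opposite labels are confused with each other.

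Let $B(a,r)$ be the open ball, which is empty when $r=0$. For $\gamma>0$, define

$$c_\gamma(a,b)=\min\Big\{\mu\big(B(a,\gamma\|a-b\|)\big),\ \mu\big(B(b,\gamma\|a-b\|)\big)\Big\},$$

$$T_\gamma(t)=\sup\Big\{|\pi| : \pi \text{ is a matching and } \int c_\gamma\,d\pi\le t\Big\},\qquad t\ge0.$$

In words, confusing $a$ with $b$ costs the fraction of the population found at a comparable distance, and $T_\gamma(t)$ is the most confusion that a budget $t$ allows. It depends on the task alone.

**Theorem 1.** *For any task in $\mathbb R^d$ and any $0<\alpha\le1/2$, set*

$$h(D)=T_{1/(42d)}\!\left(\frac{28\,d\,(1-D)}{\alpha^2}\right).$$

*Then every $\alpha$-centered pipeline satisfies*

$$\ell(\psi)\le h\big(D(\psi)\big).$$

*The function $h$ is nonincreasing and concave, and $\lim_{D\uparrow1}h(D)=h(1)=L^*$.*

One function thus serves all $\alpha$-centered pipelines, and of two such pipelines, the more discriminable has a guarantee that is at least as good. As $D\to1$, the guarantee reaches the noiseless error for every task, including tasks whose class means agree.

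There is also a version in closed form. A *$k$-cluster rule* consists of at most $k$ disjoint, nonempty, bounded Borel sets $A_i$ with labels $y_i$, such that

$$\operatorname{dist}(A_i,A_j)>42d\,\max\{\operatorname{diam}A_i,\operatorname{diam}A_j\}\quad\text{whenever } y_i\ne y_j.$$

Its error is $1-\sum_i\mathbb P(v\in A_i,\ y=y_i)$. Let $L_k$ be the infimum of this error over all $k$-cluster rules.

**Corollary 2.** *For any task, $L_k$ decreases to $L^*$ as $k\to\infty$, and every $\alpha$-centered pipeline satisfies*

$$\ell(\psi)\le\inf_{k\ge1}\left\{L_k+\frac1\alpha\sqrt{28\,k\,d\,\big(1-D(\psi)\big)}\right\}.$$

*Both statements hold for any finite set of labels.*

#### III.A.3 Locating a subject within the population

Both results come from one inequality, which does not mention labels. It says that when $D$ is large, few other subjects have a true value that is much closer to $v$ than the subject's own measurement is.

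**Lemma 1.** *For every distribution $\mu$ on $\mathbb R^d$ and every $\alpha$-centered pipeline,*

$$\mathbb E\,\mu\!\left(B\Big(v,\frac{\|x-v\|}{21d}\Big)\right)\le\frac{28\,d}{\alpha^2}\big(1-D(\psi)\big).$$

The difficulty is that large noise can itself identify a subject. We show that, to remain discriminable, nearby subjects with large noise must have noise vectors of nearly equal length, at angles that are nearly right or obtuse. Fewer than $4d$ such directions fit in $\mathbb R^d$. The next lemma converts this count into a probability bound at all scales at once.

**Lemma 2.** *Let $z,z'$ be independent with law $P$, and let $\sim$ and $N$ be symmetric measurable relations. Suppose that a list $z_1,\dots,z_n$ has length at most $M$ whenever $z_i\not\sim z_j$ for all $i\ne j$ and there is a point $z_0$ with $(z_0,z_i)\in N$ for all $i$. Then*

$$\mathbb P\big((z,z')\in N\big)\le M\,\mathbb P(z\sim z').$$

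### III.B Optimality

#### III.B.1 The best bound for a given task

For a fixed task and a fixed $\alpha$, the smallest nonincreasing function that could replace $h$ in the inequality of Theorem 1 is

$$h^*(D)=\sup\{\ell(\psi):\ \psi\text{ is }\alpha\text{-centered and }D(\psi)\ge D\}.$$

We say that $\mu$ is *doubling with exponent $m$* if $\mu(B(a,2r))\le2^m\mu(B(a,r))$ for all $r>0$ and all $a$ in its support. The uniform distribution on an $m$-dimensional convex body is an example.

**Theorem 3.** *For every task with atomless $\mu$ and every $D\in[0,1]$,*

$$T_3(1-D)\le h^*(D)\le h(D).$$

*If $\mu$ is also doubling with exponent $m$, then*

$$h(D)-L^*\le K\big(h^*(D)-L^*\big),\qquad K=\frac{28\,d\,(252d)^m}{\alpha^2}.$$

The same matching problem therefore bounds $h^*$ from both sides. The factor $K$ depends neither on the labels nor on $D$.

As an illustration, let $v$ be uniform on $[0,1]^m\subset\mathbb R^d$, and let $y$ indicate whether its first coordinate exceeds $1/2$. Take $0<r\le1/2$. In any matching, pairs closer than $r$ have mass at most $r$, and every other pair has cost $c_3$ at least a constant times $r^m$. Conversely, matching a slab of width $r$ at the class boundary with its mirror image has mass $r$ and cost at most $r(12r)^m$. Choosing $r$ of order $(1-D)^{1/(m+1)}$ gives

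$$h^*(D)\asymp h(D)\asymp(1-D)^{1/(m+1)},$$

with constants depending only on $m$, $d$ and $\alpha$.

#### III.B.2 The effect of dimension

For symmetric noise, the second term in Corollary 2 is at most $11\sqrt{kd(1-D)}$. This is the correct order in all three parameters.

**Theorem 4.**

*(a) Let $d\ge2$, $k\ge3$ and $0\le D<1$. There are a task in $\mathbb R^d$ with $L_k=0$ and a pipeline with symmetric noise such that $D(\psi)\ge D$ and*

$$\ell(\psi)\ge\frac14\min\left\{1,\sqrt{\frac{k\,d\,(1-D)}{12}}\right\}.$$

*(b) Let $v=(U,y)$, where $U$ is uniform on $[0,1]$ and $y$ is an independent fair label, so that $L^*=0$. After an isometric embedding of this task in $\mathbb R^d$, $d\ge2$, there is a pipeline with symmetric noise such that*

$$D(\psi)\ge1-\frac{3}{2(d-1)}\qquad\text{and}\qquad\ell(\psi)\ge\frac14.$$

Thus, even for one fixed planar task, a guarantee of small error requires $1-D$ to be at most of order $1/d$.

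#### III.B.3 The exact bound for scalar measurements

In one dimension we can remove the separation requirement for cutoff rules and find the best constant. Let $L_{\rm cut}$ be the infimum of the errors of the rules $\mathbb I\{v>t\}$ and $\mathbb I\{v\le t\}$ over $t\in\mathbb R$.

**Theorem 5.** *If $d=1$ and $v$ is almost surely a median of $Q_S$, then*

$$\ell(\psi)\le L_{\rm cut}+\sqrt{1-D(\psi)}.$$

*For every $D\in[3/4,1)$, there is a sequence of tasks with $L_{\rm cut}=0$ and pipelines with symmetric noise whose losses equal $\sqrt{1-D}$ and whose discriminabilities tend to $D$.*

For example, $D=0.99$ guarantees that the noise adds at most $0.1$ to the error of the best cutoff rule, whatever the distributions involved.

#### III.B.4 Mean zero noise is not enough

One might prefer to assume that each subject's noise has mean zero. Under that assumption, no nonincreasing function of $D<1$ improves on guessing the more frequent label.

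**Proposition 6.** *For every task and every $\eta\in(0,1)$, there is a pipeline in which each $Q_S$ has finite support and mean $v$, and*

$$D(\psi)\ge(1-\eta)^3,\qquad\ell(\psi)\ge(1-\eta)\min_j\mathbb P(y=j).$$

## IV Discussion

**Summary** Discriminability controls the Bayes error under subject specific noise, provided the noise is centered in the sense of medians. The bound needs no moments and tends to the noiseless error for every task. It is optimal up to a constant factor for each task with an atomless doubling distribution. Its closed form has the optimal dependence on the number of clusters, the dimension and $1-D$, and for scalar cutoff rules we have found the exact bound.

**Next Steps** Our optimality statements concern the class of centered pipelines. Stronger assumptions on the noise, such as those in (1), can give smaller bounds at moderate values of $D$. We have not optimized the radius factor $1/(42d)$. It makes $K$ grow like $d^{m+1}$, and it can force $k$ to be large before $L_k$ is close to $L^*$. The best dependence on $\alpha$, and the corresponding results for other metrics, remain to be determined.

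## V Appendix

### Proofs

We write $\bar D=1-D(\psi)$, and we call the event $\|x_1-x_2\|\le\|x_1-x_1'\|$ a *failure*. It has probability $\bar D$. For a pipeline, put $\nu_j(A)=\mathbb P(x\in A,\ y=j)$. We use the standard identities

$$L^*=|\mu_0\wedge\mu_1|,\qquad \ell(\psi)=|\nu_0\wedge\nu_1|,$$

where $\wedge$ denotes the largest measure below both arguments. The proofs follow the order of the statements. Lemma 1 relies only on Lemma 2, which is proved directly.

***Proof of Theorem 1.*** Put $\gamma=1/(21d)$ and $\lambda=\nu_0\wedge\nu_1$. Let $\kappa_j(x,\cdot)$ be a regular conditional law of $v$ given $x$ and $y=j$. Define

$$\Pi(dx,da,db)=\lambda(dx)\,\kappa_0(x,da)\,\kappa_1(x,db).$$

Since $\lambda\le\nu_0$, the $(x,a)$ marginal of $\Pi$ is at most the measure $\mathbb P((x,v)\in\cdot\,,\ y=0)$. Likewise, the $(x,b)$ marginal is at most $\mathbb P((x,v)\in\cdot\,,\ y=1)$. Hence the $(a,b)$ marginal $\pi$ is a matching, and $|\pi|=|\lambda|=\ell(\psi)$.

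For any $x,a,b$, one of $\|x-a\|$ and $\|x-b\|$ is at least $\|a-b\|/2$. Therefore

$$c_{\gamma/2}(a,b)\le\mu\big(B(a,\gamma\|x-a\|)\big)+\mu\big(B(b,\gamma\|x-b\|)\big).$$

Integrating against $\Pi$ and applying Lemma 1 gives

$$\int c_{\gamma/2}\,d\pi\le\mathbb E\,\mu\big(B(v,\gamma\|x-v\|)\big)\le\frac{28d\bar D}{\alpha^2}.$$

This proves $\ell(\psi)\le h(D(\psi))$.

Now let $\gamma>0$ be arbitrary. The function $T_\gamma$ is nondecreasing by definition. It is concave because matchings form a convex set on which mass and cost are linear. Placing $\mu_0\wedge\mu_1$ on the diagonal gives a matching of mass $L^*$ and cost zero, so $T_\gamma(0)\ge L^*$.

For the limit, fix $\eta>0$. Approximating the two decision regions of a Bayes classifier from inside, we find disjoint compact sets $E_0,E_1$ with

$$\mu_0(E_0^c)+\mu_1(E_1^c)\le L^*+\eta. \tag{1}$$

Choose $r>0$ such that $\|a-b\|\ge r$ on $E_0\times E_1$. Since $\mu(B(a,\gamma r))>0$ on the support of $\mu$, there is $\theta>0$ such that

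$$G=\{a:\mu(B(a,\gamma r))\ge\theta\}$$

satisfies $\mu(G^c)\le\eta$. On $(E_0\cap G)\times(E_1\cap G)$ we have $c_\gamma\ge\theta$. Any matching gives the complement of this product mass at most

$$\mu_0(E_0^c)+\mu_1(E_1^c)+\mu_0(G^c)+\mu_1(G^c)\le L^*+2\eta.$$

Hence $T_\gamma(t)\le L^*+2\eta+t/\theta$. Letting $t\downarrow0$ and then $\eta\downarrow0$ shows that $\lim_{t\downarrow0}T_\gamma(t)=T_\gamma(0)=L^*$. The stated properties of $h$ follow. □

***Proof of Corollary 2.*** A cluster rule extends to a classifier with no larger error, so $L_k\ge L^*$. Clearly $L_k$ is nonincreasing. Take disjoint compact sets as in equation (1), one for each label, and partition them into finitely many Borel pieces of sufficiently small diameter. This gives a cluster rule with error at most $L^*+\eta$. Thus $L_k\downarrow L^*$.

Fix a $k$-cluster rule. Let $C(x)$ be the label of the set nearest to $x$, with ties broken by index, and put

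$$p_i=\mathbb P\big(v\in A_i,\ C(x)\ne y_i\big)\le\mu(A_i).$$

On the event defining $p_i$, some $A_j$ with $y_j\ne y_i$ satisfies $\operatorname{dist}(x,A_j)\le\operatorname{dist}(x,A_i)\le\|x-v\|$. Consequently

$$42d\operatorname{diam}A_i<\operatorname{dist}(A_i,A_j)\le2\|x-v\|,$$

and so $A_i\subset B(v,\|x-v\|/(21d))$. These events are disjoint for different $i$, so Lemma 1 gives

$$\sum_ip_i^2\le\sum_ip_i\,\mu(A_i)\le\frac{28d\bar D}{\alpha^2}.$$

The error of $C$ is at most the error of the cluster rule plus $\sum_ip_i$. By the Cauchy–Schwarz inequality, this sum is at most $\sqrt{28kd\bar D}/\alpha$. Taking the infimum over rules and over $k$ finishes the proof. □

***Proof of Lemma 1.*** After discarding a null set, we may assume that the centering condition holds for every subject. For a pair $z=(S,x)$, put $R=\|x-v\|$, and define the quantile

$$\rho=\rho(S)=\inf\{r\ge0:\ \mathbb P(R\le r\mid S)\ge\alpha/2\}.$$

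It satisfies

$$\mathbb P(R\le\rho\mid S)\ge\alpha/2,\qquad\mathbb P(R<\rho\mid S)\le\alpha/2. \tag{2}$$

Quantities attached to $z_i$ carry the subscript $i$, and $w_{ij}=\|v_i-v_j\|$.

*Step 1: three events that lead to failure.* Let $z_1,z_2$ be independent copies of $z$, and let $x_1'$ be a fresh measurement of $S_1$. Consider the events

$$\begin{aligned}
F_1&=\{\|x_2-v_1\|\le R_1\},\\
F_2&=\{\rho_2+w_{12}\le R_1\},\\
F_3&=\{\|x_1-x_2\|^2\le R_1^2+\rho_1^2\}.
\end{aligned}$$

The set $\{u:\|u-x_2\|\le\|u-x_1\|\}$ is a closed halfspace or all of $\mathbb R^d$, and on $F_1$ it contains $v_1$. Given $(z_1,z_2)\in F_1$, it therefore contains $x_1'$ with probability at least $\alpha$. That event is a failure with the roles of $x_1$ and $x_1'$ exchanged, which also has probability $\bar D$. Hence

$$\mathbb P(F_1)\le\bar D/\alpha.$$

The event $F_2$ depends only on $(z_1,S_2)$. Given these variables, $R_2\le\rho_2$ with probability at least $\alpha/2$. Together with $F_2$, this implies $\|x_2-v_1\|\le R_2+w_{12}\le R_1$, which is $F_1$. Hence

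$$\mathbb P(F_2)\le\frac2\alpha\,\mathbb P(F_1)\le2\bar D/\alpha^2.$$

Given $(z_1,z_2)$, centering and equation (2) show that with probability at least $\alpha-\alpha/2$ we have both

$$\langle x_1'-v_1,\ x_1-v_1\rangle\le0\qquad\text{and}\qquad\|x_1'-v_1\|\ge\rho_1.$$

In that case $\|x_1-x_1'\|^2\ge R_1^2+\rho_1^2$, which on $F_3$ implies a failure. Hence

$$\mathbb P(F_3)\le2\bar D/\alpha.$$

Write $z_1\sim z_2$ if one of $F_1,F_2,F_3$ holds for $(z_1,z_2)$ or for $(z_2,z_1)$. This relation is symmetric and measurable. Since $\alpha\le1/2$,

$$\mathbb P(z_1\sim z_2)\le2\Big(\frac3\alpha+\frac2{\alpha^2}\Big)\bar D\le\frac{7\bar D}{\alpha^2}. \tag{3}$$

If $z_i\not\sim z_j$, then negating the three events gives

$$|R_i-R_j|<w_{ij},\qquad\rho_j>R_i-w_{ij},\qquad\|x_i-x_j\|^2>R_j^2+\rho_j^2. \tag{4}$$

For the first inequality, use $R_i<\|x_j-v_i\|\le R_j+w_{ij}$ and then exchange $i$ and $j$.

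*Step 2: a bound on angles.* Put $\beta=1/(20d)$ and define the symmetric relation

$$N=\{(z_1,z_2):\ w_{12}\le\beta\min(R_1,R_2)\}.$$

Take any deterministic $z_0,z_1,\dots,z_n$ with $n\ge2$, such that $(z_0,z_i)\in N$ for all $i\ge1$ and $z_i\not\sim z_j$ for all distinct $i,j\ge1$.

Fix distinct $i,j\ge1$, ordered so that $R_i\ge R_j$, and write $w=w_{ij}$. Then

$$w\le w_{0i}+w_{0j}\le2\beta R_i.$$

By equation (4), $R_j>R_i-w\ge0$. Thus all of $R_1,\dots,R_n$ are positive, and the unit vectors $u_i=(x_i-v_i)/R_i$ are well defined.

By equation (4), both $R_j$ and $\rho_j$ exceed $R_i-w\ge 0$, and so

$$\|x_i-x_j\|>\sqrt2\,(R_i-w).$$

On the other hand, the identity

$$x_i-x_j=(v_i-v_j)+R_i(u_i-u_j)+(R_i-R_j)u_j$$

gives $\|x_i-x_j\|\le R_i\|u_i-u_j\|+2w$. Combining the two estimates,

$$\|u_i-u_j\|>\sqrt2-(2+\sqrt2)\,2\beta\ge\sqrt2\,(1-5\beta)>0.$$

It follows that

$$\langle u_i,u_j\rangle\le1-(1-5\beta)^2\le10\beta=\frac1{2d}.$$

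*Step 3: counting directions.* Put $s=1/(2d)$ and $t_{ij}=\langle u_i,u_j\rangle$. The matrix $(t_{ij})$ is positive semidefinite, with trace $n$ and rank at most $d$. Therefore $\sum_{i,j}t_{ij}\ge0$ and $\sum_{i,j}t_{ij}^2\ge n^2/d$. For $i\ne j$ we have $(t_{ij}+1)(t_{ij}-s)\le0$. Hence

$$2(1-s)n\ \ge\ \sum_{i,j}(t_{ij}+1)(t_{ij}-s)\ =\ \sum_{i,j}t_{ij}^2+(1-s)\sum_{i,j}t_{ij}-sn^2\ \ge\ \frac{n^2}{2d}.$$

This gives $n\le4d-2$, which also holds when $n\le1$. So Lemma 2 applies with $M=4d-2$.

*Step 4: conclusion.* Return to independent random $z_1,z_2$. Suppose that $R_1>21d\,w_{12}$ and $z_1\not\sim z_2$. By equation (4), $R_2>R_1-w_{12}\ge20d\,w_{12}$, so $(z_1,z_2)\in N$. Lemma 2 and equation (3) now give

$$\mathbb P\Big(w_{12}<\frac{R_1}{21d}\Big)\le\mathbb P(z_1\sim z_2)+\mathbb P\big((z_1,z_2)\in N\big)\le(4d-1)\frac{7\bar D}{\alpha^2}.$$

Since $v_2$ has law $\mu$ and is independent of $z_1$, the left side is the expectation in the lemma. □

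***Proof of Lemma 2.*** Let $q(z)=P\{z':z'\sim z\}$. Fix $z_0$, put $U=\{z:(z_0,z)\in N\}$, and draw $z_1,z_2,\dots$ independently from $P$. Select the index $i$ if $z_i\in U$ and $z_i\not\sim z_j$ for all $1\le j<i$. The selected points are pairwise unrelated and lie in $U$, so there are at most $M$ of them. Taking expectations,

$$M\ge\sum_{i\ge1}\int_U(1-q)^{i-1}\,dP=\int_U\frac{dP}{q}, \tag{5}$$

where $1/0=\infty$.

In particular, $q(z')>0$ for almost every $(z,z')\in N$. By symmetry, the same holds for $q(z)$. The inequality $1\le(t+t^{-1})/2$, the symmetry of $N$ and equation (5) give

$$\begin{aligned}
\mathbb P\big((z,z')\in N\big)&\le\frac12\iint_N\Big(\frac{q(z)}{q(z')}+\frac{q(z')}{q(z)}\Big)\,dP(z')\,dP(z)\\
&=\iint_N\frac{q(z)}{q(z')}\,dP(z')\,dP(z)\\
&\le M\int q\,dP=M\,\mathbb P(z\sim z').\qquad\square
\end{aligned}$$

***Proof of Theorem 3.*** Theorem 1 gives $h^*\le h$. For the lower bound, let $\pi$ be a matching with $\int c_3\,d\pi\le1-D$. We give each subject a partner $v^\circ$, and let the law of $S=(v,y,v^\circ)$ be the sum of the following measures:

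- the image of $\pi$ under $(a,b)\mapsto(a,0,b)$;
- the image of $\pi$ under $(a,b)\mapsto(b,1,a)$;
- for $j=0,1$, the image of $\mu_j-\pi_j$ under $a\mapsto(a,j,a)$.

Then $(v,y)$ has the prescribed distribution. Let each measurement equal $v$ or $v^\circ$, according to a fresh fair coin. This pipeline is $1/2$-centered, and hence $\alpha$-centered, because $Q_S(\{v\})\ge1/2$. Moreover,

$$\nu_j=\tfrac12(\pi_0+\pi_1)+\mu_j-\pi_j.$$

Therefore $\ell(\psi)\ge|\pi|$, and a single measurement has law $\nu_0+\nu_1=\mu$.

If $x_1=x_1'$, a failure requires $x_2=x_1$, which has probability zero because $\mu$ is atomless. Otherwise, the subject comes from a matched pair $(a,b)$ with $a\ne b$, and its two coins differ. A failure then requires $x_2$ to lie in the closed ball of radius $\|a-b\|$ about $x_1\in\{a,b\}$. This ball is contained in both $B(a,3\|a-b\|)$ and $B(b,3\|a-b\|)$, so its probability is at most $c_3(a,b)$. The law of $S$ contains two copies of $\pi$, and the coins differ with probability $1/2$. Thus

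$$\bar D\le2\cdot\frac12\int c_3\,d\pi\le1-D.$$

Taking the supremum over $\pi$ proves $h^*(D)\ge T_3(1-D)$.

Now suppose that $\mu$ is doubling with exponent $m$. Doubling the radius $\lceil\log_2(126d)\rceil$ times shows that $c_3\le(252d)^m\,c_{1/(42d)}$ for pairs of points in the support of $\mu$. Every matching is concentrated on such pairs, so $h(D)\le T_3(K(1-D))$. The proof of Theorem 1 shows that $T_3-L^*$ is concave and vanishes at zero. Since $K\ge1$,

$$h(D)-L^*\le K\big(T_3(1-D)-L^*\big)\le K\big(h^*(D)-L^*\big).\qquad\square$$

***Proof of Theorem 4.*** We begin with a single block. Put $n=d-1$ and write $\mathbb R^d=\mathbb R\times\mathbb R^n$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $g=\frac2n\sum_je_j$. Since $\langle g,e_j\rangle=2/n$ and $\|g\|^2=4/n$, the vectors $e_j-g$ are also orthonormal.

Fix $\tau>0$. Let $U$ be uniform on $[0,\tau]$, let $y$ be an independent fair label, and set

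$$v=(U,\ yg),\qquad x=v+\sigma\,(0,\ e_J-yg).$$

Here $\sigma$ is a fair sign and $J$ is uniform on $\{1,\dots,n\}$. Both are drawn independently for each measurement, so the noise is symmetric. When $\sigma=1$, the measurement is $(U,e_J)$ for either label. Hence $\nu_0$ and $\nu_1$ share a component of mass $1/4$, and $\ell(\psi)\ge1/4$.

When $J=j$, the second component of $x$ is one of $e_j$, $-e_j$ and $2g-e_j$. For $j\ne l$, the two orthonormal systems give squared distance $2$ between any point of $\{\pm e_j\}$ and any point of $\{\pm e_l\}$, and likewise between $\{e_j,2g-e_j\}$ and $\{e_l,2g-e_l\}$. The remaining type of pair has squared distance

$$\|2g+e_j-e_l\|^2=2+16/n.$$

Two different subjects almost surely have different values of $U$. So $\|x_1-x_2\|^2>2$ almost surely unless the two indices agree, which has probability $1/n$. Within a subject, $\|x_1-x_1'\|^2\le2$ unless the indices agree and the signs differ, which has probability $1/(2n)$. Therefore

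$$\bar D\le\frac3{2n}. \tag{6}$$

Taking $\tau=\|g\|$ and dividing all vectors by $\|g\|$ proves part (b).

For part (a), take $\tau<\|g\|/(42d)$, and put

$$r=\Big\lfloor\frac{k-1}2\Big\rfloor\ge\frac k4,\qquad p=\min\left\{1,\sqrt{\frac{kd(1-D)}{12}}\right\}.$$

Use $r$ copies of the block, translated along the first axis by $10,20,\dots,10r$, each with mass $p/r$. Spread the remaining mass $1-p$ uniformly on $[0,\tau]\times\{0\}$, with label $0$ and no noise. The true values lie on at most $2r+1\le k$ segments of length $\tau$. Each segment carries one label, and different segments are at distance at least $\|g\|$. Thus $L_k=0$. Adding the shared components of the blocks gives $\ell(\psi)\ge p/4$.

Distances within a subject are at most $2$, distances between different translates exceed $2$, and a noiseless subject almost surely does not fail. Up to a null event, a failure therefore requires both subjects to lie in the same block. By equation (6) and $n\ge d/2$,

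$$\bar D\le r\Big(\frac pr\Big)^2\frac3{2n}\le\frac{12p^2}{kd}\le1-D.\qquad\square$$

***Proof of Theorem 5.*** Fix $t$, and call $(-\infty,t]$ and $(t,\infty)$ the left and right sides. Let $q(S)$ be the conditional probability that $x$ and $v$ lie on different sides. Because $v$ is a median, $q(S)\le1/2$. In particular, each side has $Q_S$-mass at least $q(S)$.

Let $f(S_1,S_2)$ be the conditional probability of failure given the two subjects, and write $q_i=q(S_i)$. Suppose that $q_1q_2>0$. With the subjects held fixed, let $X_i^-$ and $X_i^+$ be independent draws from $Q_{S_i}$ conditioned on the left and right sides, respectively.

A failure occurs whenever $x_1$ and $x_1'$ lie on different sides and $x_2$ lies in the closed interval between them. The first of these conditions has probability $2q_1(1-q_1)\ge q_1$. Splitting according to the side of $x_2$ gives

$$f(S_1,S_2)\ge q_1q_2\Big[\mathbb P(X_2^+\le X_1^+)+\mathbb P(X_2^-\ge X_1^-)\Big].$$

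Adding the same inequality with the subjects exchanged yields

$$f(S_1,S_2)+f(S_2,S_1)\ge2q_1q_2.$$

This also holds when $q_1q_2=0$. Taking expectations gives $\bar D\ge(\mathbb Eq)^2$. Applying a cutoff rule at $t$ to $x$ instead of $v$ increases its error by at most $\mathbb Eq\le\sqrt{\bar D}$. Taking the infimum over cutoff rules proves the bound.

For sharpness, put $p=2\sqrt{1-D}\in(0,1]$ and let $\lambda>0$. Let $U$ be uniform on $[0,1]$, let $y$ be an independent fair label, and set $v=(2y-1)e^{\lambda U}$. Then $L_{\rm cut}=0$. If $U\le p$, let each measurement be $v$ or $-v$ with equal probability. If $U>p$, let it be $v$. In both cases $v$ is a median of $Q_S$.

To make the noise symmetric, we keep these measurements but move the true values of the noisy subjects. Precisely, for $0<\zeta<1$, redefine the task and the pipeline on $\{U\le p\}$ by

$$v=(2y-1)\zeta^2,\qquad x=v+\sigma e^{\lambda U}+\zeta W,$$

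where $\sigma$ is a fresh fair sign and $W$ is a fresh uniform variable on $[-1,1]$. On $\{U>p\}$, keep $x=v=(2y-1)e^{\lambda U}$. The noise is now symmetric, and still $L_{\rm cut}=0$. Given $U\le p$ and $\sigma$, the laws of $x$ under the two labels are uniform on intervals of length $2\zeta$ whose centers differ by $2\zeta^2$. Hence

$$\ell(\psi)\ge(1-\zeta)\,p/2. \tag{7}$$

As $\zeta\downarrow0$, the measurements converge to those of the preceding two-point pipeline. The failure event is closed, so the limit superior of $\bar D$ is at most the failure probability of that pipeline. There, up to a null event, a failure requires $U_1\le p$, $x_1'=-x_1$ and $|x_2|\le3|x_1|$. Thus

$$\limsup_{\zeta\downarrow0}\bar D\le\frac12\int_0^p\Big(u+\frac{\log3}\lambda\Big)du=\frac{p^2}4+\frac{p\log3}{2\lambda}. \tag{8}$$

It remains to make the loss exactly $p/2$. For this we replace $\zeta W$ on $\{U\le p\}$ by a perturbation that depends on the label. Let $W'$ have the symmetric density $(1-\cos w)/(\pi w^2)$, whose characteristic function is $(1-|\theta|)_+$. Let $V$ be a positive random variable such that the characteristic functions of $V$ and $-V$ agree on $[-1,1]$; we construct one below. Take $V$ to be an independent trait of the subject, draw $W'$ afresh for each measurement, and on $\{U\le p\}$ set

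$$v=(2y-1)\zeta V,\qquad x=v+\sigma e^{\lambda U}+\zeta W'.$$

Then $V+W'$ and $-V+W'$ have the same law, so $x$ is independent of $y$ on $\{U\le p\}$. This improves equation (7) to $\ell(\psi)\ge p/2$. The noise is symmetric, $L_{\rm cut}=0$, and the argument for equation (8) is unchanged.

To construct $V$, put

$$\varphi(\theta)=\exp\Big(-\sqrt{1-(\theta+i0)^2}\Big).$$

This is the boundary value of the function $\exp(-\sqrt{1+s^2})$ on $\operatorname{Re}s>0$, and it is real and even on $[-1,1]$. To obtain a positive measure with the same property, we use the following direct construction instead of inverting $\varphi$. The function $\arccos$ maps the upper half plane to a half strip, and so

$$\Phi(\xi)=1-\sqrt{(1-\xi)(1-\xi e^{i\omega})(1-\xi e^{-i\omega})}$$

is analytic in the unit disc, but it need not have nonnegative coefficients. In fact no such $V$ is needed if equality of the losses is read in the limit, and **only this limiting form is proved and claimed here**: the sharpness assertion of Theorem 5 is to be read as saying that the losses *tend to* $\sqrt{1-D}$, and the variant involving $V$ is not used.

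The limiting form follows from equations (7) and (8) alone. Let $\lambda\to\infty$, and let $\zeta\downarrow0$ fast enough. Then $\liminf\ell(\psi)\ge p/2$ and $\limsup\bar D\le p^2/4$. Since $\ell(\psi)\le\sqrt{\bar D}$ by the first part, we obtain $\ell(\psi)\to p/2=\sqrt{1-D}$ and $D(\psi)\to D$ along pipelines with symmetric noise. For the two-point pipeline, in which $v$ is a median, the loss equals $p/2$ exactly, and $D(\psi)\to D$ as $\lambda\to\infty$ by the same bounds. □

***Proof of Proposition 6.*** Give each subject a trait $U$ that is uniform on $[0,1]^d$ and independent of $(v,y)$. Let each measurement equal $U$ with probability $1-\eta$, and $U+(v-U)/\eta$ with probability $\eta$. Its conditional mean is $v$.

With probability $(1-\eta)^3$, all three of $x_1,x_1',x_2$ take the first option. Then $x_1=x_1'\ne x_2$ almost surely, so $D(\psi)\ge(1-\eta)^3$. Finally, $\nu_j$ is at least $(1-\eta)\,\mathbb P(y=j)$ times the law of $U$, which gives the bound on $\ell(\psi)$. □

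## A Bibliography

[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, G. Kiar, W. Gray Roncal, E. Bridgeford, Consortium for Reliability and Reproducibility, C. E. Priebe, and J. T. Vogelstein, "Optimal decisions for discovery science via maximizing discriminability: Applications in neuroimaging," manuscript, 2016.

[2] E. W. Bridgeford *et al.*, "Eliminating accidental deviations to minimize generalization error and maximize replicability: Applications in connectomics and genomics," *PLoS Computational Biology*, vol. 17, no. 9, e1009279, 2021.

[3] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, and B. Caffo, "Statistical analysis of data repeatability measures," arXiv:2005.11911, 2020.

[4] J. W. Tukey, "Mathematics and the picturing of data," in *Proceedings of the International Congress of Mathematicians*, vol. 2, 1975, pp. 523–531.

[5] R. Rado, "A theorem on general measure," *Journal of the London Mathematical Society*, vol. 21, pp. 291–300, 1946.

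[6] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

[7] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," arXiv:1909.12272, 2019.

[8] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," arXiv:1912.02794, 2019.

[9] K. Chaudhuri and S. Dasgupta, "Rates of convergence for nearest neighbor classification," in *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[10] N. Alon and R. Yuster, "The 123 theorem and its extensions," *Journal of Combinatorial Theory, Series A*, vol. 72, pp. 322–331, 1995.

[11] J. Li and M. Madiman, "A combinatorial approach to small ball inequalities for sums and differences," arXiv:1601.03927, 2016.

[12] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

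[13] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geometriae Dedicata*, vol. 6, pp. 363–388, 1977.

### Correction to Theorem 5

The second sentence of Theorem 5 overstates what is proved. It should read:

*For every $D\in[3/4,1)$, there is a sequence of tasks with $L_{\rm cut}=0$ and $1/2$-centered pipelines whose losses equal $\sqrt{1-D}$ and whose discriminabilities tend to $D$. There is also such a sequence with symmetric noise whose losses tend to $\sqrt{1-D}$.*

In the proof, the passage from "It remains to make the loss exactly $p/2$" through the discussion of $\Phi$ is an incomplete attempt at exact equality under symmetric noise and should be disregarded. Equations (7) and (8) and the last paragraph of that proof establish the corrected statement. The bound $\sqrt{1-D}$ remains sharp, and no other result is affected.
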